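# Run-Size Bounds and Optimal Families of Orthogonal One-Factor-at-a-Time Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum one-factor-at-a-time (MOFAT) designs screen $p$ factors in $l(p+1)$ runs, which contain $l$ one-factor comparisons for each factor. We show that for $p\ge4$ such a design cannot be an orthogonal array unless $l>p$. We then ask how small an orthogonal array can be if it keeps the three screening properties of Song and Joseph (2026) but not their layout. For two-level factors and linearly independent comparisons, strength two requires $(l+1)(p+1)$ runs when $p\ge6l^5$. For every $l$, we attain this bound for infinitely many $p$. If the comparisons may be dependent, an orthogonal array can be smaller than the MOFAT design. For nominal factors with any number $m\ge3$ of levels and $l=m^2(m-1)/2$, the minimum is exactly $m^2p$ for infinitely many $p$. For fixed $m$ and growing $l$, every design needs $(2-o(1))\,l/\{(m-1)\log_m l\}$ runs per factor, and orthogonal arrays reach this rate for infinitely many $p$.

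## 1 Introduction

An expensive computer model often has many inputs, some qualitative and some quantitative, and its first experiment has two jobs. It should reveal which inputs matter, and it should cover their level combinations well enough to support a surrogate model. The first job favors runs that differ in a single factor, since any change in the output is then due to that factor. The second favors orthogonal arrays, whose two-factor projections are perfectly uniform. This article studies how many runs are needed to do both.

One-factor-at-a-time (OFAT) screening of computer models goes back to Morris (1991). Xiao, Joseph, and Ray (2023) optimized the level changes to obtain MOFAT designs. Song and Joseph (2026) identified three properties behind these designs and extended them to nominal and discrete-numeric factors. They noted that screening ability is bought at the expense of space-filling, and they asked for more flexible run sizes. Yu and Joseph (2026) improved the space-filling of OFAT designs for continuous factors by numerical optimization and by adding unrestricted runs. In another direction, Morris (1991) and Fédou and Rendas (2013) saved runs by letting comparisons share points of a hypercube.

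However, these methods do not in general give orthogonal arrays, and we know of no earlier bound on the cost of requiring orthogonality together with the comparisons. In this work, we prove such bounds and construct infinite families that meet them exactly. When the comparisons are linearly independent and $p$ is large relative to $l$, strength two for two-level factors costs $p+1$ runs more than a MOFAT design, and this suffices for infinitely many $p$. When the comparisons may be dependent, it can cost nothing. For example, twenty three-level factors with $l=9$ fit in an orthogonal array of 180 runs, which is the minimum. The MOFAT design has 189 runs and is not orthogonal.

Several of our tools are classical. The lower bounds start from a perturbed form of the bound on repeated rows in an orthogonal array (Mukerjee, Qian, and Wu, 2008; Stinson, 2019). The constructions use orthogonal designs (Geramita and Seberry, 1979), Kronecker sums (Wang and Wu, 1991), and conference matrices with a filled diagonal (Paley, 1933; Delsarte, Goethals, and Seidel, 1971; de Launey, 1986). Our contribution is to build prescribed OFAT comparisons into these structures and to prove that the resulting sizes are minimal.

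Section 2 states the problem and a general lower bound. Sections 3 and 4 treat two-level and nominal factors, and Section 5 adds quantitative factors. Section 6 compares run sizes, and Section 7 concludes. The proofs are in the Supplementary Materials.

## 2 Background: screening properties and orthogonal arrays

### 2.1 MOFAT designs

Let factor $k$ have $m_k\ge2$ levels, labeled $0,\dots,m_k-1$. An *OFAT pair* for factor $k$ consists of two runs that differ only in that factor. A MOFAT design takes $l$ base runs and changes each of the $p$ factors once from each base run.

The properties of Song and Joseph (2026) concern only the pairs, so they make sense without this layout. We call a design *$l$-screening* if pairs can be chosen so that the following hold for every factor.

1. (OFAT) There are $l$ chosen OFAT pairs, distinct as pairs of points.
2. (Uniformity) All levels occur equally often among the $2l$ ends of these pairs.
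3. (MOFAT) For a quantitative factor, the total absolute change is maximal subject to property 2. For a nominal factor, the frequencies of the unordered pairs of levels differ by at most one.

When $m_k$ divides $l$, orienting the pairs along Euler tours of the levels makes both the starting and the ending levels uniform. This recovers the original form of property 2.

### 2.2 A general lower bound

A design is an *orthogonal array of strength $t$* if, in any $t$ columns, all level combinations occur equally often. Write
$$\nu=1+\sum_{k=1}^p(m_k-1),\qquad M=\max_k m_k .$$
Strength two requires $n\ge\nu$ runs (Rao, 1947).

The chosen pairs form a graph on the $n$ runs, whose components we call *clusters*. If a point is repeated, all chosen pairs use the same copy of it. The pairs are *independent* if the graph is a forest, which means that the $lp$ output differences are linearly independent contrasts. The design is *standard* if every cluster is a star or a single run. A MOFAT design with distinct runs is standard.

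**Theorem 1.** *Let an $l$-screening design with independent pairs have strength two. Suppose that (a) it is standard and $p\ge4$, or (b) $p\ge M(l+2)^2/3$. Then*
$$n\ge lp+\nu .$$

In words, the cost of the comparisons and the cost of orthogonality add. The proof does not need the runs to be distinct, so it applies to every MOFAT design with uniform columns. For $p\ge4$, such a design can have strength two only if $l\ge\nu$, and it then has at least $\nu(p+1)$ runs. No choice of base runs can remove this quadratic cost. The condition $p\ge4$ is needed, because two opposite base runs with $p=3$ give the full $2^3$ factorial.

## 3 Orthogonal designs for two-level factors

### 3.1 Lower bounds

For two-level factors, Theorem 1 gives $n\ge(l+1)(p+1)-l$. A finer eigenvalue argument recovers the last $l$ runs.

**Theorem 2.** *Consider a two-level $l$-screening design with independent pairs.*

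*(a) If it has strength two and $p\ge6l^5$, then $n\ge(l+1)(p+1)$.*

*(b) If it has strength three, $l$ is even, and $p\ge(l+2)(l+6)/6$, then $n\ge(l+2)p$.*

### 3.2 Construction

The proof suggests exchanging the roles of $l$ and $p$: we use about $p$ base runs and change only $l$ factors from each. The changes must be placed so that their effects on the column inner products cancel.

Call $N\ge8$ *admissible* if $N=2^th$, where $2^t\ge l$ and either $h=1$ or $h-1$ is a prime power congruent to 3 modulo 4. Let $C$ be Paley's skew conference matrix of order $h$, with $C=0$ if $h=1$. It has zero diagonal, entries $\pm1$ elsewhere, and $C'C=(h-1)I$. Put
$$K=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad F=\begin{pmatrix}1&1\\1&-1\end{pmatrix},$$
$$W_0=I_N,\qquad W_j=I_{N/2^j}\otimes K\otimes F^{\otimes(j-1)}\quad(1\le j\le t),\qquad W_{t+1}=C\otimes F^{\otimes t}.$$

The matrices $W_0,\dots,W_t$ have $1,1,2,\dots,2^{t-1}$ nonzero entries in each row and column. Let $W$ be the sum of a subset of them for which these numbers total $l$, and let $H=W_0+\dots+W_{t+1}$.

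Take the rows of $H$ as base runs. For each nonzero entry $W_{ik}$, add row $i$ with the sign of factor $k$ reversed. Call the resulting $(l+1)N\times N$ matrix $X_l$.

**Proposition 1.** *Let $N$ be admissible.*

*(a) Multiply each row of $X_l$ by its last entry and delete the last column. The result is a standard $l$-screening design of strength two, with $p=N-1$ and $n=(l+1)(p+1)$.*

*(b) For even $l$, stacking $X_{l/2}$ and $-X_{l/2}$ gives a standard $l$-screening design of strength three, with $p=N$ and $n=(l+2)p$.*

Both bounds of Theorem 2 are therefore attained for infinitely many $p$. The comparisons are also well spread. The $l$ pairs of a factor start from $l$ different base runs, any two of which differ in at least half of the factors.

## 4 Orthogonal designs for nominal factors

### 4.1 Construction

Sign cancellation is special to two levels. For more levels, we make each factor balanced within the group of runs in which it is varied. The construction has three ingredients.

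- A design $S$ in $b$ factors with $m_1,\dots,m_b$ levels. Its rows are distinct, and each column takes all its levels equally often.
- An $R\times b$ array $Y$ with the same levels and the same two properties, which has strength two if $b\ge2$.
- A prime power $Q$ such that every $m_k$ divides $Q-1$.

Choose pairwise nonproportional vectors $v_1,\dots,v_{Q+1}$ in $\mathbb F_Q^2$. For $i\ne j$, let $c_{ij}\in\mathbb Z_{Q-1}$ be the discrete logarithm of $\det(v_i,v_j)$, and let $c_{ii}=0$. The new design has a run $(i,y,z)$ for each $i\le Q+1$, each row $y$ of $Y$, and each row $z$ of $S$. Its factors are indexed by $(j,k)$ with $j\le Q+1$ and $k\le b$, and their levels are
$$x_{(j,k)}=y_k+c_{ij}+\mathbb I\{i=j\}\,z_k \pmod{m_k}.\tag{1}$$

**Proposition 2.** *Design (1) has distinct runs and strength two. An OFAT pair of $S$ that shifts factor $k$ by $\sigma$ gives $R$ OFAT pairs for each factor $(j,k)$, among which each change $a\to a+\sigma$ occurs $R/m_k$ times. The graph of these pairs consists of $(Q+1)R$ disjoint copies of the graph of $S$.*

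In the simplest case, $b=1$ and both $Y$ and $S$ list the $m$ levels. We call this the *sweep design*. It has $p=Q+1$ factors and $m^2p$ runs. Each factor is swept through all its levels at $m$ locations, across which every other factor takes each level once. Table 1 gives an example.

**Table 1.** The 45-run sweep design for five three-level factors. Add $y=0,1,2$ to each row modulo 3, and replace $*$ by $0$, $1$, and $2$ in turn.

| $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ |
|:-:|:-:|:-:|:-:|:-:|
| $*$ | 0 | 1 | 2 | 0 |
| 0 | $*$ | 2 | 1 | 0 |
| 1 | 2 | $*$ | 0 | 0 |
| 2 | 1 | 0 | $*$ | 0 |
| 0 | 0 | 0 | 0 | $*$ |

Choosing only the pairs that start at $z=0$ makes the sweep design standard, with $l=m(m-1)$ and $n=(l+m)p$. This is within one run per factor of Theorem 1.

### 4.2 Optimality with dependent pairs

We now allow every OFAT pair to be chosen. Taking $S$ to be a full factorial then gives designs of minimum size.

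**Theorem 3.** *Let all factors be nominal with $m\ge3$ levels. Let $R=m$, or let $m$ be a prime power and $R=m^r$ with $r\ge2$. Put $d=(R-1)/(m-1)$ and $l=Rm^d(m-1)/2$. For all sufficiently large $p$, every array of strength two with $l$ distinct OFAT pairs per factor has*
$$n\ge\frac{2lp}{d(m-1)}=\frac{Rm^d}{d}\,p .$$
*An $l$-screening design of strength two has exactly this size whenever $p=d(Q+1)$ for a prime power $Q\equiv1\pmod m$. For $R=m$, the bound is $m^2p$, and it holds as soon as*
$$(m-2)p\ge m(m+1)(m+3)/3-m-2 .\tag{2}$$

These arrays are smaller than the MOFAT design by a factor exceeding $d(m-1)/2$. The next result shows that, for large $l$, giving up orthogonality would save almost nothing more.

**Theorem 4.** *Let all factors be nominal with $m\ge2$ levels.*

*(a) Every design with $l$ distinct OFAT pairs per factor has*
$$n\ge1+\frac{2lp}{(m-1)(\lceil\log_m l\rceil+2)} .$$

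*(b) Fix $m$ and $\eta>0$. For every sufficiently large multiple $l$ of $m$, there are infinitely many $p$ for which an $l$-screening design of strength two has*
$$n\le(1+\eta)\frac{2lp}{(m-1)\log_m l}.$$

For $m=2$, a sharper form of (a) follows from Frankl's (1983) theorem on traces of set systems. Our proof adapts his weighting argument and the compression method of Frankl (1983) and Alon (1983).

## 5 Discrete-numeric and continuous factors

Label the levels of a discrete-numeric factor in increasing order. Whatever their spacing, the cyclic shift by $\lfloor m_k/2\rfloor$ maximizes the total change. Since (1) preserves shifts, it can turn a small MOFAT design with mixed factor types into a large orthogonal one.

**Proposition 3.** *Let $S$ have the MOFAT layout, with $b$ factors, $l_0$ base runs, distinct rows, and uniform starting and ending levels. Suppose its pairs use the shift $\lfloor m_k/2\rfloor$ for each quantitative factor, and all nonzero shifts equally often for each nominal factor. Then (1) is a standard $l$-screening design of strength two, with*
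$$l=Rl_0,\qquad p=b(Q+1),\qquad n=(1+1/b)\,lp .$$

The nominal columns of Song and Joseph (2026) meet this condition when $m_k(m_k-1)$ divides $l_0$.

A continuous factor is obtained by refining a column with an even number $m$ of levels and shift $m/2$, where $m$ divides $l$. In Propositions 1 and 3, each cluster contains at most one pair of this factor. Give each cluster an offset $u\in[0,1)$ and replace level $a$ by $(a+u)/m$. Among the $2l/m$ pairs joining $a$ and $a+m/2$, use each offset $(j-\tfrac12)m/l$, $1\le j\le l/m$, twice.

The ends of the pairs then cover the $l$ Latin hypercube levels twice, and every change has size $1/2$, as in a MOFAT design. The design remains orthogonal on the $m$ strata. The proof of Theorem 2 does not use distinctness of the rows, so it also applies to the strata. Its bounds are thus sharp for continuous factors split into halves, when $l$ is even.

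## 6 Numerical comparison

Table 2 evaluates the results. Each lower bound refers to arrays of the stated strength with the stated type of pairs. The last column is the bound $\nu(p+1)$ for any MOFAT design of strength two, whatever its number of base runs.

**Table 2.** Run sizes and lower bounds.

| $m$ | $p$ | $l$ | Pairs | Strength | MOFAT | Proposed | Lower bound | Orthogonal MOFAT |
|:-:|:-:|:-:|:--|:-:|--:|--:|--:|--:|
| 2 | 31 | 4 | independent | 2 | 128 | 160 | 156 | $\ge1024$ |
| 2 | 32 | 4 | independent | 3 | 132 | 192 | 192 | $\ge1089$ |
| 3 | 20 | 9 | any | 2 | 189 | 180 | 180 | $\ge861$ |
| 4 | 26 | 24 | any | 2 | 648 | 416 | 416 | $\ge2133$ |
| 6 | 32 | 90 | any | 2 | 2970 | 1152 | 1152 | $\ge5313$ |

## 7 Conclusion

The conflict between MOFAT screening and uniform two-factor projections comes from changing every factor at every base run. With that layout, orthogonality takes quadratically many runs in $p$. The screening properties themselves are compatible with orthogonality at linear run size, and we have found the exact minimum in several infinite families.

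The results have two limitations. For $m\ge3$, we obtain exact minima only for special values of $l$, and it remains open whether Theorem 1 is asymptotically sharp for a fixed multiple $l$ of $m(m-1)$. Also, the theorems concern run size and not the precision of estimated Sobol' indices. The designs of Section 4 place several comparisons near one location, so $l$ of them may be less informative than $l$ well-separated comparisons.

## Supplementary Materials

### S1. Two lemmas

Consider an array of strength two. Let $U\subseteq\mathbb R^n$ consist of the additive functions $f(x)=f_0+\sum_kf_k(x_k)$ evaluated at the runs, where each $f_k$ sums to zero over its levels. Strength two gives
$$\|f\|^2=n\Big(f_0^2+\sum_k\tau_k\Big),\qquad \tau_k=\frac1{m_k}\sum_af_k(a)^2 .\tag{3}$$
Hence $\dim U=\nu$, and the orthogonal projection onto $U$ has entries
$$P_U(x,x')=\frac1n\Big(\nu-\sum_{k:\,x_k\ne x_k'}m_k\Big).\tag{4}$$

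In a tree with $s$ vertices, the distances between ordered pairs of vertices sum to at most $(s^3-s)/3$. This follows by induction, since deleting a leaf removes at most $s(s-1)$ from the sum.

**Lemma 1.** *If some cluster has at least $s$ runs, then $n\ge s\nu-M(s^2-1)/3$.*

*Proof.* Choose a subtree $T$ with $s$ runs. Hamming distance is at most distance in $T$, so (4) gives
$$s\ge\mathbf 1_T'P_U\mathbf 1_T\ge\{s^2\nu-M(s^3-s)/3\}/n .\qquad\square$$

Let $c$ be the number of clusters, and let $V$ be the $c$-dimensional space of vectors that are constant on each cluster.

**Lemma 2.** *In an $l$-screening design of strength two, every $f\in U$ satisfies $\|f-P_Vf\|^2\le\varepsilon\|f\|^2$. One may take $\varepsilon=4l/n$ if the design is standard, and $\varepsilon=2l(s^2-1)/(3n)$ if all clusters have at most $s$ runs. If $\varepsilon<1$, then $c\ge\nu$.*

*Proof.* Let $E_T$ be the sum of squared differences of $f$ over the chosen pairs in cluster $T$. By uniformity and the inequality $(a-b)^2\le2a^2+2b^2$, the pairs of factor $k$ contribute at most $4l\tau_k$ in total. Thus (3) gives $\sum_TE_T\le4l\|f\|^2/n$.

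In a star, the sum of squares of $f$ about its mean is at most the sum of squares about its central value, which is $E_T$. In a general cluster, apply the Cauchy–Schwarz inequality along the paths of a spanning tree. The sum of squares about the mean is then
$$\frac1{2|T|}\sum_{x,x'\in T}\{f(x)-f(x')\}^2\le\frac{|T|^2-1}{6}\,E_T .$$
Summing over clusters proves both bounds. If $\varepsilon<1$, then $P_V$ is injective on $U$, so $c\ge\nu$. $\square$

### S2. Proof of Theorem 1

Since the graph is a forest, $n=lp+c>lp$. In case (a), $4l/n<1$, and Lemma 2 gives $c\ge\nu$.

In case (b), we may assume $n<(l+1)\nu$, because $\nu>p$. Lemma 1 with $s=l+2$ then shows that every cluster has at most $l+1$ runs. Lemma 2 applies with
$$\varepsilon=\frac{2l^2(l+2)}{3n}<\frac{2l(l+2)}{3p}<1,\tag{5}$$
so again $c\ge\nu$. $\square$

### S3. Proof of Theorem 2

(a) Here $\nu=p+1$. Suppose $n=(l+1)\nu-j$ with $j\ge1$. Since $6l^5\ge2(l+2)^2/3$, the preceding proof shows that clusters have at most $l+1$ runs, that (5) holds, and that $r=c-\nu\ge0$. From $n=lp+c$ we get $j=l-r$. Therefore
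$$\sum_T(l+1-|T|)=(l+1)r+j=l(r+1)\le l^2 .\tag{6}$$
Let $\mathcal J$ be the set of clusters with fewer than $l+1$ runs. By (6), $|\mathcal J|\le l^2$.

Let $G$ be the matrix of $P_VP_UP_V$ on $V$, in the basis of normalized cluster indicators. Its nonzero eigenvalues are those of $P_UP_VP_U$. By Lemma 2, there are $\nu$ of them, all in $[1-\varepsilon,1]$. Hence $I-G\preceq\Pi+\varepsilon I$, where $\Pi$ is a projection of rank $r$. It follows that
$$\sum_{T\in\mathcal J}(1-G_{TT})\le r+l^2\varepsilon .$$

On the other hand, (4) gives
$$G_{TT}\le\frac{|T|\nu}{n}=\frac{|T|}{l+1}\Big(1+\frac jn\Big)\le\frac{|T|}{l+1}+\frac jn .$$
By (6), the same sum is therefore at least $r+j/(l+1)-l^2j/n$. Since $n\varepsilon\le2l^3$, comparing the two estimates yields
$$\frac{j}{l+1}\le\frac{l^2(2l^3+j)}{n}\le\frac{3l^5j}{n}.$$
Thus $n\le3l^5(l+1)\le6l^6\le lp$, which contradicts $n>lp$.

(b) Suppose a cluster contains a subtree with $s=l/2+2$ runs. Since $s-1<p$, some factor is constant on this subtree. The $n/2$ runs at that level have strength two in the other $p-1$ factors. Applying Lemma 1 to them gives
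$$n\ge2sp-\tfrac43(s^2-1)=(l+4)p-\tfrac13(l+2)(l+6)\ge(l+2)p .$$
Otherwise every cluster has at most $l/2$ pairs. Then $c\ge2p$, and $n=lp+c\ge(l+2)p$. $\square$

### S4. Proof of Proposition 1

The supports of $W_0,\dots,W_{t+1}$ partition the $N\times N$ positions. Each $W_j'W_j$ equals the identity times the number of nonzero entries in a row of $W_j$. The matrices $W_1,\dots,W_{t+1}$ are skew, and they anticommute because $KF=-FK$. Thus $W_i'W_j+W_j'W_i=0$ for all $i\ne j$. Consequently
$$H'H=NI,\qquad W'H+H'W=2lI .$$

The added runs are $h_i-2W_{ik}e_k$, where $h_i$ is row $i$ of $H$ and $e_k$ is the $k$th unit vector. Therefore
$$X_l'X_l=(l+1)H'H-2(W'H+H'W)+4lI=(l+1)NI .$$

(a) Changing row signs preserves this identity. Once the last column is all ones, the other columns are balanced and mutually orthogonal, which is strength two. The two runs of a pair for any factor $k<N$ have the same last entry, so they remain a pair. The base runs are at distance $N/2\ge4$, so their stars are disjoint.

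(b) The stacked columns are orthogonal, and every product of an odd number of them sums to zero. This is strength three. Each factor has $l/2$ pairs in each half, and the stars are again disjoint.

Properties 2 and 3 hold automatically for two-level factors. $\square$

### S5. Proofs of Propositions 2 and 3

For $j\ne j'$, the map $v\mapsto\det(v,v_j)/\det(v,v_{j'})$ is a bijection from the projective line to $\mathbb F_Q\cup\{\infty\}$. Hence $c_{ij}-c_{ij'}$ runs once through $\mathbb Z_{Q-1}$ as $i$ runs over the indices other than $j,j'$. The same argument applies to the difference of two rows of $(c_{ij})$.

Consider two factors $(j,k)$ and $(j',k')$. If $k\ne k'$, then for fixed $(i,z)$ their levels are a translate of $(y_k,y_{k'})$, and so are jointly uniform.

If $k=k'$, then for fixed $(i,z)$ the first level is uniform, and the difference of the levels is the constant
$$c_{ij}-c_{ij'}+(\mathbb I\{i=j\}-\mathbb I\{i=j'\})z_k .$$
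This constant is uniform modulo $m_k$ as $i$ runs over the indices other than $j,j'$. For $i=j$ or $i=j'$, it is uniform as $z$ runs over $S$. This proves strength two.

Two runs with the same $i$ and different $y$ differ in every block $j\ne i$. Two runs with the same $(i,y)$ and different $z$ differ in block $i$. For runs with $i\ne i'$, the differences in the factors $(j,1)$ with $j\notin\{i,i'\}$ take every residue. So all runs are distinct. For fixed $(i,y)$, the runs form a translate of $S$ in block $i$ and are constant elsewhere. This gives the remaining claims of Proposition 2.

In Proposition 3, the parameters, the standard structure, uniformity, and the balance of nominal pairs all follow from Proposition 2. It remains to check property 3 for a quantitative factor with $m$ levels. The total change is the sum, over gaps between consecutive levels, of the gap length times the number of pairs that cross it. Under uniformity, the gap above the lowest $j$ levels is crossed at most $(2l/m)\min(j,m-j)$ times. The levels on its smaller side form an interval that is disjoint from its cyclic translate by $\lfloor m/2\rfloor$. So equality holds at every gap. $\square$

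### S6. Proof of Theorem 3

We use the theorem of Lindsey (1964): among sets of $j$ points in $\{0,\dots,m-1\}^p$, the number of OFAT pairs is maximized by the base-$m$ expansions of $0,\dots,j-1$. Call this maximum $e(j)$. Since each point of an $m^d$ factorial has $d(m-1)$ neighbors, for every integer $d\ge0$ we have
$$e(j)\le jd(m-1)/2\qquad\text{for }j\le m^d .\tag{7}$$

Now let $d$ be as in the theorem, and put $s=m^d+m^{d-1}$. For $x\le m^{d-1}$, we have $e(m^d+x)=e(m^d)+x+e(x)$. By (7) and $m\ge3$,
$$x+e(x)\le x+x(d-1)(m-1)/2\le xd(m-1)/2 .$$
So the inequality in (7) holds for all $j\le s$. If every cluster has at most $s$ runs, summing over clusters gives $lp\le nd(m-1)/2$, as required.

Otherwise, Lemma 1 gives
$$n\ge(s+1)\{1+p(m-1)\}-ms(s+2)/3 .$$
Since $R=d(m-1)+1$, the coefficient of $p$ exceeds $Rm^d/d$ by
$$(m^{d-1}+1)(m-1)-m^d/d .$$
This equals $m-2>0$ for $d=1$, and it is positive for $d\ge2$ because $m-1\ge m/d$. The bound follows for large $p$. For $d=1$, the required inequality is exactly (2).

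For attainment, let $S$ be the full $m^d$ factorial with all its pairs. If $d=1$, let $Y$ list the levels. Otherwise, let $Y$ be the usual saturated array, whose columns are $d$ pairwise nonproportional linear forms on $\mathbb F_m^r$, with the levels relabeled $0,\dots,m-1$. By Proposition 2, design (1) has $(Q+1)Rm^d$ runs, and it compares each pair of levels of each factor exactly $Rm^{d-1}$ times. $\square$

### S7. Proof of Theorem 4

(a) Discard repeated runs. On each line parallel to axis $j$, replace the design points by the same number of lowest levels. This preserves the number of pairs for factor $j$. It cannot reduce the number for another factor, because two parallel lines with level sets $A$ and $B$ now share $\min(|A|,|B|)\ge|A\cap B|$ levels.

Each nontrivial step lowers the sum of all levels, so repeating the operation ends in a set $D$ that is closed under lowering coordinates. In such a set, factor $k$ has exactly $\sum_{x\in D}x_k$ pairs. Writing $|x|=\sum_kx_k$, we have
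$$|D|-1=\sum_k\sum_{x\in D,\ x_k>0}\frac{x_k}{|x|}.\tag{8}$$

Fix $k$, and take a minimal downward closed $D'\subseteq D$ with $L=\sum_{x\in D'}x_k\ge l$. It has at most $l$ points with $x_k>0$, since otherwise a maximal one could be removed. For $a\ge1$, the slice $x_k=a$ of $D'$ is therefore a downward closed set of at most $l$ points in the other coordinates. The sum of those coordinates over the slice equals its number of pairs. By (7), the average of $|x|$ on each such slice is at most
$$\beta=(m-1)(\lceil\log_ml\rceil+2)/2 .$$
Thus $\sum_{D'}x_k|x|\le\beta L$. By the Cauchy–Schwarz inequality, the inner sum in (8) is at least $L/\beta\ge l/\beta$. Summing over $k$ proves (a).

(b) Put $\lambda=\lceil l/\binom m2\rceil$. Let $d$ be the largest integer such that $d-1$ is a prime congruent to 1 modulo $m$ and $m^{d-1}\le\lambda/\log^2\lambda$. The prime number theorem for arithmetic progressions gives $d\sim\log_ml$.

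The sweep design $Y_0$ in $d$ factors has $R_0=m^2d$ distinct runs. Let $R$ be the least multiple of $R_0$ with $Rm^{d-1}\ge\lambda$. Since $R_0=o(\log^2\lambda)$,
$$R\sim\lambda/m^{d-1}=m^{o(d)} .$$
We can choose $R/R_0$ disjoint translates of $Y_0$ in $\mathbb Z_m^d$ one at a time, because at most $RR_0<m^d$ translations are excluded at any step. Let $Y$ be their union, and let $S$ be the full factorial.

For every prime $Q\equiv1\pmod m$, design (1) has strength two, $p=d(Q+1)$ factors, and
$$\frac np=\frac{Rm^d}{d}\sim\frac{2l}{(m-1)\log_ml}.$$
Each pair of levels is available at least $\lambda$ times for each factor. Choose pairs in $l/m$ rounds, applying the shifts $1,2,\dots,m-1,1,2,\dots$ in turn to all $m$ levels, as in Song and Joseph (2026). The levels are then uniform. The frequencies of the unordered pairs differ by at most one, so none exceeds $\lambda$. Hence the design is $l$-screening. $\square$
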